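\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\p}{\partial}
\newcommand{\wt}{\widetilde}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\newcommand{\sumi}{\sum_{i=1}^N}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{Cov}

\title[Gaussian quasi-likelihood asymptotics by rate doubling]
{A short proof of Gaussian quasi-likelihood asymptotics for mixed-effects
models with system noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Imamura and Masuda proved a second-order stochastic expansion, asymptotic
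normality, and a polynomial tail estimate for the Gaussian quasi-maximum
likelihood estimator in a non-Gaussian mixed-effects model. We derive all three
from one Taylor identity for the score, valid for every sample, even when the
estimator lies on the boundary. The identity doubles any polynomial rate of
convergence until $N^{-1/2}$ is reached, so a crude union bound is enough to
start it. No large deviation inequality, Sobolev embedding, or exceptional
event is needed. The same argument proves their theorem on the three-stage
estimator, and it bounds the remainders of both expansions in every $L^q$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

Adding an integrated Ornstein--Uhlenbeck (OU) process to the linear
mixed-effects model \cite{LW} is a way of describing serial correlation when
each individual has its own observation times \cite{TCS}. The local likelihood
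theory of the Gaussian version is in \cite{IMT}. Imamura and Masuda \cite{IM}
removed the Gaussianity and studied the maximizer of the Gaussian
quasi-likelihood function (GQLF). Their main result \cite[Theorem 2.9]{IM}
gives its second-order expansion, its limit law, and tail bounds of every
polynomial order. A companion result \cite[Theorem 3.1]{IM} does the same for a
three-stage estimator.

The tail bound is the hard part. In \cite{IM} it comes from Yoshida's
polynomial-type large deviation theory \cite[Theorem 3]{Y11}, whose hypotheses
are checked with the Sobolev and Burkholder inequalities. The expansion is a
separate argument, and both are repeated stage by stage for the three-stage
estimator. The streamlined theory of \cite{Y21} has handier hypotheses, but
takes its large deviation inequality from \cite{Y11}.

Other routes to such moment bounds are known. One may use peeling \cite{Ni}, or
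the Lipschitz stability of maximizers under quadratic growth
\cite[Proposition 4.32]{BS}; both call for a maximal inequality at the exact
rate $N^{-1/2}$. The most elementary route that we know, and the closest to
ours, rests on the boundedness of the parameter space. Barnes and Dytso
\cite[Theorem 1]{BD} follow it for a scalar i.i.d.\ model with sub-Gaussian
score. They construct an event on which the estimator is near the true value
and the random Hessian at an intermediate point is near its limit. They solve
the score equation on that event and show that its complement is negligible.
Nguyen \cite[Theorem 5]{Ng} likewise uses compactness in place of a large
deviation inequality for ergodic diffusions. These two theorems concern other
models and contain no second-order expansion.

The proof below needs neither a sharp maximal inequality nor a localization.
If $h$ is the estimation error and $\Gamma_0$ the non-random limiting
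information, then for every sample
\begin{equation}\label{eq:idea}
\Gamma_0h=N^{-1/2}\Delta_N+(\Gamma_0-\Gamma_N)h
+(\text{a quadratic form in }h)+(\text{a term of size }|h|^3),
\end{equation}
where $\Delta_N$ and $\Gamma_N$ are the normalized score and observed
information. The score equation may fail on the boundary, but there $|h|$ is
bounded below, so the failure is itself of size $|h|^3$. Now a bound
$N^{-a}$ for $h$, inserted on the right, returns the bound
$N^{-\min(2a,1/2)}$. A union bound supplies $a=1/8$. Two insertions give the
tail estimate, a third gives the limit law, and a fourth gives the second-order
term. No neighborhood has to be chosen and no random matrix is inverted.

The ingredients are classical. Rate doubling is the mechanism behind Newton-type
multi-step estimators \cite{Ro,KU}. Expanding the root of an estimating
equation by successive substitution is standard \cite{BG,RSU}, and so is
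stacking the equations of a sequential procedure \cite{Ne}. Our contribution is
to run the doubling on the global maximizer itself, in all $L^q$ at once and
with the boundary absorbed in the remainder. The calculation that any proof of
the expansion requires then proves the tail bound as well.

\subsection{Setup and objective}\label{sec:setup}

The model is that of \cite{IM}. Individual $i\le N$ is observed at times
$0<t_{i1}<\dots<t_{in_i}\le T$, and its response vector is
\[
Y_i=X_i\beta+Z_ib_i+W_i+\epsilon_i\in\R^{n_i}.
\]
The numbers $n_i$ and the non-random matrices $X_i,Z_i$ are bounded uniformly
in $i$ and $N$. The three random terms are mutually independent, and come from
i.i.d.\ copies of the following objects.
\begin{itemize}
\item The random effect $b_i$ is centered with covariance $\Psi(\gamma)$.
\item The system noise is $W_i=(\int_0^{t_{ij}}\zeta_i(s)ds)_j$, where
$\zeta_i(t)=\sigma\int_{-\infty}^te^{-\lambda(t-s)}dL_i(s)$ is the stationary OU
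process, $\lambda,\sigma>0$, and $L_i$ is a two-sided centered L\'evy process
with unit variance at time one.
\item The measurement error $\epsilon_i=(\epsilon_i(t_{ij}))_j$ is centered
with covariance $\sigma_\epsilon^2I_{n_i}$.
\end{itemize}
Put $v=(\gamma,\lambda,\sigma^2,\sigma_\epsilon^2)$. The parameter
$\theta=(\beta,v)$ ranges over a bounded convex open set
$\Theta=\Theta_\beta\times\Theta_v\subset\R^p$, and $P,E$ refer to the true
value $\theta_0=(\beta_0,v_0)\in\Theta$. Let $\mu_i(\beta)$ and $\Sigma_i(v)$ be
the mean and covariance of $Y_i$ under $\theta$. Then
\[
e_i:=Y_i-\mu_i(\beta_0)=Z_ib_i+W_i+\epsilon_i
\]
are independent and centered with covariances $\Sigma_i(v_0)$. The linearity of
$\mu_i$ and the form of $\Sigma_i$ will not be used.

Our aim is to prove both theorems of \cite{IM} under the hypotheses made there.
The only limit theorem we invoke is Lyapunov's central limit theorem.

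\subsection{Outline}

Section \ref{sec:joint} proves the theorem on the joint estimator, the key step
being Lemma \ref{lem:double}. Section \ref{sec:step} applies the same lemma to
the three-stage estimator. Section \ref{sec:end} discusses the scope of the
method.

\subsection{Basic notation}

We write $|\cdot|$ for the Euclidean norm of a tensor and
$\|\xi\|_q=E[|\xi|^q]^{1/q}$. Square brackets after a tensor contract its last
indices with the vectors listed, and $x^{\otimes2}=xx^\top$. A function written
without its argument is evaluated at the true value. Constants $C,C_q$ may
change between lines and do not depend on $i,N,\theta$. We write
\[
\xi_N=O_*(N^{-a})\quad\text{if}\quad
\sup_{N\ge1}N^a\|\xi_N\|_q<\infty\ \text{ for every }q\ge1.
\]
It is enough to check this for large even $q$. By the Cauchy--Schwarz
inequality,
\[
O_*(N^{-a})\,O_*(N^{-a'})=O_*(N^{-a-a'}).
\]

\section{Joint Gaussian quasi-likelihood analysis}\label{sec:joint}

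Up to an additive constant, the joint GQLF is
$\HH_N(\theta)=\sumi\ell_i(\theta)$ with
\[
\ell_i(\theta)=-\tfrac12\log\det\Sigma_i(v)
-\tfrac12\Sigma_i(v)^{-1}\big[(Y_i-\mu_i(\beta))^{\otimes2}\big].
\]
Let $\hat\theta_N$ be any measurable maximizer of $\HH_N$ over the closure
$\overline\Theta$. The first two conditions are
\cite[Assumptions 2.1 and 2.2]{IM}.

\begin{ass}\label{a:smooth}
The functions $\mu_i,\Sigma_i$ are of class $\mathcal C^4$ and extend
continuously to the closure together with their derivatives. Uniformly in
$i,N,\theta$, the derivatives of orders one to four are bounded and the least
eigenvalue $\lambda_{\min}(\Sigma_i(v))$ is bounded away from zero.
\end{ass}

\begin{ass}\label{a:mom}
For every $q\ge1$,
$\|L_1(T)\|_q+\|b_1\|_q+\sup_{N,i,j}\|\epsilon_i(t_{ij})\|_q<\infty$.
\end{ass}

The uniformity over sampling times is automatic if the law of the white noise
does not depend on time. It is left implicit in \cite{IM}, where it enters
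through equation (2.3).

\begin{lem}\label{lem:mom}
Under Assumptions \ref{a:smooth} and \ref{a:mom},
\begin{gather}
K_N:=\max_{0\le k\le4}\sup_{\theta}\frac1N|\p_\theta^k\HH_N(\theta)|=O_*(1),
\label{eq:K}\\
\big\|\p_\theta^k\HH_N(\theta)-E[\p_\theta^k\HH_N(\theta)]\big\|_q\le C_q\sqrt N
\qquad(\theta\in\Theta,\ 0\le k\le4,\ q\ge1).\label{eq:point}
\end{gather}
\end{lem}

\begin{proof}
Since $L_i$ has centered, independent, stationary increments,
$\|L_i(s)\|_q\le(1+|s|/T)\|L_1(T)\|_q$. Integration by parts gives
$\zeta_i(0)=-\sigma\lambda\int_{-\infty}^0e^{\lambda s}L_i(s)ds$, which thus lies
in every $L^q$. By stationarity $\|W_i\|_q\le C_q$, and hence
$\|e_i\|_q\le C_q$.

In particular $\Sigma_i(v_0)$ is bounded. By Assumption \ref{a:smooth},
$\mu_i(\beta)-\mu_i(\beta_0)$ is bounded and $\Sigma_i(v)$ stays in a compact set
of positive definite matrices. So $\ell_i(\theta)$ is a quadratic polynomial in
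$e_i$ whose coefficients are uniformly bounded in $\mathcal C^4(\Theta)$.
Therefore $\sup_\theta|\p_\theta^k\ell_i(\theta)|\le C(1+|e_i|^2)$, which gives
\eqref{eq:K}.

For \eqref{eq:point}, let $\eta_i$ be a fixed entry of
$\p_\theta^k\ell_i(\theta)-E[\p_\theta^k\ell_i(\theta)]$ and expand
$E[(\sum_i\eta_i)^q]$ for even $q$. A term vanishes if some index occurs in it
exactly once. At most $C_qN^{q/2}$ terms remain, and each is bounded by
$\max_i\|\eta_i\|_q^q\le C_q$.
\end{proof}

\subsection{A crude bound for the quasi-Kullback--Leibler divergence}

Let $\YY_N(\theta)=N^{-1}(\HH_N(\theta)-\HH_N(\theta_0))$.

\begin{ass}\label{a:id}
There are a non-random function $\YY_0$ and a constant $\chi>0$ such that, for
all $\theta\in\Theta$ and $N\ge1$,
\[
|E[\YY_N(\theta)]-\YY_0(\theta)|\le CN^{-1/2},\qquad
\YY_0(\theta)\le-\chi|\theta-\theta_0|^2.
\]
\end{ass}

\begin{rem}
This follows from \cite[Assumptions 2.3 and 2.5]{IM}. There $2E[\YY_N]$ is
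split as $F_{N,1}(v)-F_{N,2}(\theta)$, with
$F_{N,2}(\theta)=N^{-1}\sum_i\Sigma_i(v)^{-1}[(\mu_i(\beta)-\mu_i)^{\otimes2}]$.
The two parts are assumed to converge uniformly at rate $N^{-1/2}$ to limits
with $F_{0,1}(v)\le-\chi_0|v-v_0|^2$ and
$F_{0,2}(\theta)\ge\chi_0|\beta-\beta_0|^2$, so we may take $\chi=\chi_0/2$.
The last bound is printed in \cite{IM} with $|\theta-\theta_0|^2$, which must be
a misprint because $F_{0,2}(\beta_0,v)=0$.
\end{rem}

\begin{lem}\label{lem:crude}
Under Assumptions \ref{a:smooth}, \ref{a:mom} and \ref{a:id},
\[
M_N:=\max_{\theta\in\overline\Theta}
\big\{\YY_N(\theta)+\chi|\theta-\theta_0|^2\big\}=O_*(N^{-1/4}),
\qquad \hat\theta_N-\theta_0=O_*(N^{-1/8}).
\]
\end{lem}

\begin{proof}
Choose a set $\Theta_N\subset\Theta$ of at most $CN^{p/2}$ points that comes
within $N^{-1/2}$ of each point of $\overline\Theta$. The function in braces
vanishes at $\theta_0$ and is $(K_N+C)$-Lipschitz, so
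\[
0\le M_N\le\max_{\theta\in\Theta_N}|\YY_N(\theta)-\YY_0(\theta)|+(K_N+C)N^{-1/2}.
\]
Bound the $q$th power of the maximum by the sum of the $q$th powers. By
\eqref{eq:K} and \eqref{eq:point} we get
$\|M_N\|_q\le C_qN^{p/(2q)-1/2}\le C_qN^{-1/4}$ for $q\ge2p$. Finally
$\chi|\hat\theta_N-\theta_0|^2\le M_N$, because $\YY_N(\hat\theta_N)\ge0$.
\end{proof}

\subsection{Quasi-score function and quasi-observed information}

Set
\[
\Delta_N=(\Delta_{N,\beta},\Delta_{N,v})=\frac1{\sqrt N}\p_\theta\HH_N(\theta_0),
\qquad
\Gamma_N=\begin{pmatrix}\Gamma_{N,11}&\Gamma_{N,12}\\
\Gamma_{N,12}^\top&\Gamma_{N,22}\end{pmatrix}
=-\frac1N\p_\theta^2\HH_N(\theta_0).
\]
Only the first derivatives of $\ell_i$ need to be written out:
\begin{align*}
\p_\beta\ell_i(\theta)&=(\p_\beta\mu_i(\beta))^\top\Sigma_i(v)^{-1}
\{Y_i-\mu_i(\beta)\},\\
\p_{v_j}\ell_i(\theta)&=\tfrac12\tr\Big(\Sigma_i(v)^{-1}(\p_{v_j}\Sigma_i(v))
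\Sigma_i(v)^{-1}\big\{(Y_i-\mu_i(\beta))^{\otimes2}-\Sigma_i(v)\big\}\Big).
\end{align*}
The factors in braces are centered at $\theta_0$, the first one does not
involve $v$, and all other factors are non-random. Hence $E[\Delta_N]=0$,
$E[\p_\beta\p_v^k\HH_N(\theta_0)]=0$ for $k=1,2$, and
\[
E[\Gamma_N]=\frac1N\sumi\diag\Big((\p_\beta\mu_i)^\top\Sigma_i^{-1}\p_\beta\mu_i,\
\tfrac12\big(\tr(\Sigma_i^{-1}(\p_{v_j}\Sigma_i)\Sigma_i^{-1}
\p_{v_k}\Sigma_i)\big)_{j,k}\Big).
\]
Thus \cite[Assumptions 2.7 and 2.8]{IM} take the following form.

\begin{ass}\label{a:lim}
There are positive definite matrices $S_0$ and
$\Gamma_0=\diag(\Gamma_{0,11},\Gamma_{0,22})$ such that $\cov[\Delta_N]\to S_0$
and $|E[\Gamma_N]-\Gamma_0|\le CN^{-1/2}$.
\end{ass}

Applying \eqref{eq:point} at $\theta_0$, we obtain
\begin{equation}\label{eq:local}
\Delta_N=O_*(1),\qquad\Gamma_N-\Gamma_0=O_*(N^{-1/2}),\qquad
\frac1N\p_\beta\p_v^2\HH_N(\theta_0)=O_*(N^{-1/2}).
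\end{equation}
The vectors $\p_\theta\ell_i(\theta_0)$ are independent and centered with
bounded third moments, and their average covariance tends to $S_0$. Lyapunov's
theorem therefore gives
\begin{equation}\label{eq:clt}
\Delta_N\cil N_p(0,S_0).
\end{equation}

\subsection{Asymptotic normality and tail-probability estimate}

Let $\hat u_N=\sqrt N(\hat\theta_N-\theta_0)$. Here is \cite[Theorem 2.9]{IM},
with the remainder $O_p(N^{-1})$ strengthened to $O_*(N^{-1})$.

\begin{thm}\label{thm:joint}
Under Assumptions \ref{a:smooth}, \ref{a:mom}, \ref{a:id} and \ref{a:lim}:
\begin{enumerate}
\item $\hat u_N=G_{N,1}+N^{-1/2}G_{N,2}+O_*(N^{-1})$, where
$G_{N,1}=\Gamma_0^{-1}\Delta_N$ and
\[
G_{N,2}=\Gamma_0^{-1}\Big\{\sqrt N(\Gamma_0-\Gamma_N)G_{N,1}
+\frac1{2N}\p_\theta^3\HH_N(\theta_0)[G_{N,1}^{\otimes2}]\Big\}.
\]
Moreover $\hat u_N\cil N_p(0,\Gamma_0^{-1}S_0\Gamma_0^{-1})$.
\item For each $L>0$ there is $C_L<\infty$ with
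$\sup_NP[|\hat u_N|>r]\le C_Lr^{-L}$ for all $r>0$.
\end{enumerate}
\end{thm}

Both parts come from the next lemma. We state it for a general estimating
function in order to reuse it in Section \ref{sec:step}.

\begin{lem}[Rate doubling]\label{lem:double}
Let $A\subset\R^d$ be bounded, convex and open, let $\alpha_0\in A$, and let $J$
be an invertible non-random matrix. Let $\Phi_N:\overline A\to\R^d$ be random
continuous maps, of class $\mathcal C^3$ in $A$, and let $\alpha_N$ be random
points of $\overline A$. Suppose that
\begin{itemize}
\item[(a)] $\kappa_N:=\max_{0\le k\le3}\sup_{\alpha\in A}
|\p^k\Phi_N(\alpha)|=O_*(1)$;
\item[(b)] $\Phi_N(\alpha_0)$ and $B_N:=J+\p\Phi_N(\alpha_0)$ are $O_*(N^{-1/2})$;
\item[(c)] $\Phi_N(\alpha_N)=0$ whenever $\alpha_N\in A$;
\item[(d)] $\alpha_N-\alpha_0=O_*(N^{-a})$ for some $a>0$.
\end{itemize}
Then $u_N:=\sqrt N(\alpha_N-\alpha_0)=O_*(1)$ and, with
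$w_N=\sqrt NJ^{-1}\Phi_N(\alpha_0)$,
\begin{equation}\label{eq:exp}
u_N=w_N+\frac1{\sqrt N}J^{-1}\Big\{\sqrt NB_Nw_N
+\frac12\p^2\Phi_N(\alpha_0)[w_N^{\otimes2}]\Big\}+O_*(N^{-1}).
\end{equation}
\end{lem}

\begin{proof}
Put $h=\alpha_N-\alpha_0$, and let $\rho>0$ be the distance from $\alpha_0$ to
the boundary of $A$. By (c), either $\Phi_N(\alpha_N)=0$ or $|h|\ge\rho$. In
both cases $|\Phi_N(\alpha_N)|\le\rho^{-3}\kappa_N|h|^3$. Expanding
$\Phi_N(\alpha_N)$ about $\alpha_0$ and adding $Jh$ to both sides, we find that
for every $N$ and every sample
\begin{equation}\label{eq:key}
Jh=\Phi_N(\alpha_0)+B_Nh+\tfrac12\p^2\Phi_N(\alpha_0)[h^{\otimes2}]+R_N,
\qquad|R_N|\le(\tfrac16+\rho^{-3})\kappa_N|h|^3.
\end{equation}
If $h=O_*(N^{-a})$, the four terms on the right are, in order,
\begin{equation}\label{eq:orders}
O_*(N^{-1/2}),\qquad O_*(N^{-1/2-a}),\qquad O_*(N^{-2a}),\qquad O_*(N^{-3a}).
\end{equation}
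So $a$ may be replaced by $\min(2a,1/2)$. After finitely many replacements
$a=1/2$, which is the first claim.

With $a=1/2$, \eqref{eq:key} and \eqref{eq:orders} give
$h=N^{-1/2}w_N+O_*(N^{-1})$ and $R_N=O_*(N^{-3/2})$. Replacing $h$ by
$N^{-1/2}w_N$ in the two middle terms of \eqref{eq:key} therefore changes them by
$O_*(N^{-3/2})$. Multiplication by $\sqrt NJ^{-1}$ yields \eqref{eq:exp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
Take $A=\Theta$, $\alpha_0=\theta_0$, $\alpha_N=\hat\theta_N$, $J=\Gamma_0$ and
$\Phi_N(\theta)=N^{-1}\p_\theta\HH_N(\theta)$. Conditions (a), (b) and (d) hold by
\eqref{eq:K}, \eqref{eq:local} and Lemma \ref{lem:crude}, and (c) holds because
$\hat\theta_N$ is a maximizer. Then \eqref{eq:exp} is the expansion in (1).
Since $G_{N,2}=O_*(1)$, the limit law follows from \eqref{eq:clt}. Since
$\hat u_N=O_*(1)$, Markov's inequality gives (2) with
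$C_L=\sup_NE[|\hat u_N|^L]$.
\end{proof}

\begin{rem}
The theory of \cite{Y11} controls the whole quasi-likelihood-ratio field. This
is not part of Theorem \ref{thm:joint}, but doubling recovers it too. Put
$c=\min\{\chi/2,\lambda_{\min}(\Gamma_0)/4\}$ and
\[
\delta_N=\max\big\{|\theta-\theta_0|:\ \theta\in\overline\Theta,\
\YY_N(\theta)\ge-c|\theta-\theta_0|^2\big\}.
\]
Then $c\delta_N^2\le M_N$, so $\delta_N=O_*(N^{-1/8})$. Evaluate the Taylor
expansion of $\YY_N$ about $\theta_0$ at a point attaining $\delta_N$, and divide
by $\delta_N$ if it is nonzero. This gives
\[
c\delta_N\le N^{-1/2}|\Delta_N|+|\Gamma_N-\Gamma_0|\delta_N+K_N\delta_N^2.
\]
Two uses of this inequality show that $\delta_N=O_*(N^{-1/2})$. Hence, for all
$L,r>0$ and all $N$,
\[
P\Big[\sup_{\theta\in\overline\Theta:\,\sqrt N|\theta-\theta_0|\ge r}
\{\HH_N(\theta)-\HH_N(\theta_0)\}\ge-cr^2\Big]
\le P[\sqrt N\delta_N\ge r]\le C_Lr^{-L}.
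\]
\end{rem}

\section{Stepwise Gaussian quasi-likelihood analysis}\label{sec:step}

\subsection{Construction and asymptotics}

The procedure of \cite{IM} takes three measurable maximizers in turn, each over
the closure of the relevant parameter set.
\begin{description}
\item[Stage 1] $\wt\beta_{N,1}$ maximizes
$\HH_{N,(1)}(\beta)=-\frac12\sumi|Y_i-\mu_i(\beta)|^2$.
\item[Stage 2] $\wt v_N$ maximizes $v\mapsto\HH_N(\wt\beta_{N,1},v)$.
\item[Stage 3] $\wt\beta_N$ maximizes $\beta\mapsto\HH_N(\beta,\wt v_N)$.
\end{description}
Write $\wt\theta_N=(\wt\beta_N,\wt v_N)$, $\wt u_N=\sqrt N(\wt\theta_N-\theta_0)$,
and
\[
\Delta_{N,(1)}=\frac1{\sqrt N}\p_\beta\HH_{N,(1)}(\beta_0),\qquad
\Gamma_{N,(1)}=-\frac1N\p_\beta^2\HH_{N,(1)}(\beta_0).
\]
The next result is \cite[Theorem 3.1]{IM}, again with $O_*$ in place of $O_p$.

\begin{thm}\label{thm:step}
In addition to the hypotheses of Theorem \ref{thm:joint}, let there be a
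positive definite matrix $\Gamma_{0,(1)}$, a constant $\chi_1>0$ and a function
$F_{1,2}(\beta)\ge\chi_1|\beta-\beta_0|^2$ on $\Theta_\beta$ such that
\[
\Big|\frac1N\sumi(\p_\beta\mu_i)^\top\p_\beta\mu_i-\Gamma_{0,(1)}\Big|
+\sup_\beta\Big|\frac1N\sumi|\mu_i(\beta)-\mu_i|^2-F_{1,2}(\beta)\Big|
\le\frac C{\sqrt N}.
\]
Put $w_1=\Gamma_{0,(1)}^{-1}\Delta_{N,(1)}$, $w_v=\Gamma_{0,22}^{-1}\Delta_{N,v}$
and $w_\beta=\Gamma_{0,11}^{-1}\Delta_{N,\beta}$. Then:
\begin{enumerate}
\item $\wt u_N=G_{N,1}+N^{-1/2}(\wt G_{N,2,\beta},\wt G_{N,2,v})+O_*(N^{-1})$,
where
\begin{align*}
\wt G_{N,2,\beta}=\Gamma_{0,11}^{-1}\Big\{&
\sqrt N(\Gamma_{0,11}-\Gamma_{N,11})w_\beta
+\frac1{\sqrt N}\p_\beta\p_v\HH_N[w_v]\\
&+\frac1N\p_\beta^2\p_v\HH_N[w_\beta,w_v]
+\frac1{2N}\p_\beta^3\HH_N[w_\beta^{\otimes2}]\Big\},\\
\wt G_{N,2,v}=\Gamma_{0,22}^{-1}\Big\{&
\sqrt N(\Gamma_{0,22}-\Gamma_{N,22})w_v
+\frac1{\sqrt N}\p_v\p_\beta\HH_N[w_1]\\
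&+\frac1{2N}\p_v\p_\beta^2\HH_N[w_1^{\otimes2}]
+\frac1{2N}\p_v^3\HH_N[w_v^{\otimes2}]\Big\}.
\end{align*}
Moreover $\wt u_N\cil N_p(0,\Gamma_0^{-1}S_0\Gamma_0^{-1})$.
\item For each $L>0$ there is $C_L<\infty$ with
$\sup_NP[|\wt u_N|>r]\le C_Lr^{-L}$ for all $r>0$.
\end{enumerate}
\end{thm}

In the second term of $\wt G_{N,2,\beta}$, the statement in \cite{IM} has
$\Gamma_{0,11}^{-1}\Delta_{N,v}$ for $w_v$. The form above is the one obtained in
the proof given there.

\subsection{Proof of Theorem \ref{thm:step}}

We find a crude rate for the three estimators and then apply Lemma
\ref{lem:double} once to all of them.

\subsubsection{A crude rate}

The summands of $\HH_{N,(1)}$ are also quadratic polynomials in $e_i$ with
coefficients bounded in $\mathcal C^4$, so Lemma \ref{lem:mom} holds for
$\HH_{N,(1)}$. We have
\begin{gather*}
E[\HH_{N,(1)}(\beta)-\HH_{N,(1)}(\beta_0)]=-\frac12\sumi|\mu_i(\beta)-\mu_i|^2,\\
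E[\Delta_{N,(1)}]=0,\qquad
E[\Gamma_{N,(1)}]=\frac1N\sumi(\p_\beta\mu_i)^\top\p_\beta\mu_i.
\end{gather*}
In particular $\HH_{N,(1)}$ satisfies Assumption \ref{a:id} with limit
$-F_{1,2}/2$. The proof of Lemma \ref{lem:crude} used only that assumption and
Lemma \ref{lem:mom}. Together with \eqref{eq:point}, it gives
\begin{equation}\label{eq:stage1}
\wt\beta_{N,1}-\beta_0=O_*(N^{-1/8}),\quad\Delta_{N,(1)}=O_*(1),\quad
\Gamma_{N,(1)}-\Gamma_{0,(1)}=O_*(N^{-1/2}).
\end{equation}
Stages 2 and 3 can only increase the joint GQLF:
\[
\YY_N(\wt\theta_N)\ge\YY_N(\wt\beta_{N,1},\wt v_N)
\ge\YY_N(\wt\beta_{N,1},v_0)\ge-K_N|\wt\beta_{N,1}-\beta_0|.
\]
By the definition of $M_N$, it follows that
\begin{equation}\label{eq:stage23}
\chi|\wt\theta_N-\theta_0|^2\le M_N+K_N|\wt\beta_{N,1}-\beta_0|=O_*(N^{-1/8}).
\end{equation}

\subsubsection{Tail-probability estimate and stochastic expansion}

Take $A=\Theta_\beta\times\Theta_v\times\Theta_\beta$,
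$\alpha_0=(\beta_0,v_0,\beta_0)$, $\alpha_N=(\wt\beta_{N,1},\wt v_N,\wt\beta_N)$,
$J=\diag(\Gamma_{0,(1)},\Gamma_{0,22},\Gamma_{0,11})$, and
\[
\Phi_N(\beta',v,\beta)=\frac1N\begin{pmatrix}
\p_\beta\HH_{N,(1)}(\beta')\\ \p_v\HH_N(\beta',v)\\ \p_\beta\HH_N(\beta,v)
\end{pmatrix},\quad\text{so that}\quad
\p\Phi_N(\alpha_0)=-\begin{pmatrix}
\Gamma_{N,(1)}&0&0\\ \Gamma_{N,12}^\top&\Gamma_{N,22}&0\\
0&\Gamma_{N,12}&\Gamma_{N,11}\end{pmatrix}.
\]
Condition (a) of Lemma \ref{lem:double} follows from \eqref{eq:K} for $\HH_N$
and $\HH_{N,(1)}$. Condition (b) follows from \eqref{eq:local} and
\eqref{eq:stage1}, since $\Gamma_0$ is block diagonal. If $\alpha_N\in A$, all
three maximizers are interior, which gives (c). By \eqref{eq:stage1} and
\eqref{eq:stage23}, (d) holds with $a=1/16$. Thus $\wt u_N=O_*(1)$, and
Markov's inequality proves (2).

In \eqref{eq:exp} we now have $w_N=(w_1,w_v,w_\beta)$, while
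$G_{N,1}=(w_\beta,w_v)$. The third and second blocks of the coefficient of
$N^{-1/2}$ are, respectively,
\[
\wt G_{N,2,\beta}+\frac1{2N}\Gamma_{0,11}^{-1}\p_\beta\p_v^2\HH_N[w_v^{\otimes2}]
\quad\text{and}\quad
\wt G_{N,2,v}+\frac1N\Gamma_{0,22}^{-1}\p_v^2\p_\beta\HH_N[w_v,w_1].
\]
By the last bound in \eqref{eq:local}, the two extra terms are $O_*(N^{-1/2})$,
so they go into the remainder. This proves the expansion. Since
$\wt G_{N,2,\beta}$ and $\wt G_{N,2,v}$ are $O_*(1)$, the limit law follows from
\eqref{eq:clt}. \qed

\section{Concluding remarks}\label{sec:end}

Both theorems of \cite{IM} have been reduced to the identity \eqref{eq:key}.
Cancellation among the summands of the GQLF is used only at fixed parameter
values. Uniformity in the parameter is needed only at some polynomial rate, and
this is why a grid can replace the Sobolev inequality.

Because the remainders are bounded in $L^q$, the expansions may be integrated.
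For example, $E[G_{N,1}]=0$ gives
\[
E[\hat\theta_N]-\theta_0=N^{-1}E[G_{N,2}]+O(N^{-3/2}),
\]
and similarly for $\wt\theta_N$. An $O_p$ remainder alone does not justify this
step.

As written, the argument relies on moments of all orders and on a non-random
limiting information, both of which are assumed in \cite{IM}. It does not
replace the general theory of \cite{Y11,Y21}, which allows finitely many moments
and random limits. Nor does it give the sub-Gaussian tails that \cite{BD}
obtains under stronger integrability.

\end{document}
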